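# Sharp Dimension Bounds for Accelerated Fixed Point Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Saigal and Todd accelerate a fixed point algorithm by taking Newton-type steps with the difference Jacobian of the last simplex. For mappings of $R^n$ whose derivative is Lipschitz in the maximum norm, their bound on the error of this matrix carries a factor $n$. We show that, up to absolute constants, the correct factor is $n/\log\log n$. The scaled radius of convergence of their asymptotic algorithm, in the worst case over mappings and parameters, has exact order $(\log\log n)/n$. Pivoting does not share this gain: if their condition for $n+1$ pivots is relaxed by a factor of six, one restart can take exponentially many pivots. The piecewise linear equation of a restart can still be solved exactly in polynomial time when the scaled starting error is at most a small multiple of $(\log\log n)/n$. At a large multiple, solving it exactly is PPAD-hard.

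## 1. Introduction

We give $R^n$ the maximum norm, and matrices the induced norm, which is the largest absolute row sum. Logarithms are to base 2, $n\ge4$ throughout, and

$$\lambda=\lambda_n=\log\log n .$$

Let $\ell:R^n\to R^n$ have a derivative with Lipschitz constant $K$. The algorithm of Eaves and Saigal [2] seeks a zero of $\ell$ by pivoting through a triangulation. Saigal [8] made it converge quadratically by restarting on finer grids. Saigal and Todd [9] raised its efficiency by taking Newton-type steps between restarts, using the derivative $A$ of the affine interpolant of $\ell$ on the last simplex.

The dimension enters the analysis in [9] in three places. On a grid of size $\epsilon$, the error of $A$ is bounded by $Kn\epsilon$ (Lemmas 3.2 and 4.1 there). The asymptotic algorithm converges when a scaled starting error is $O(1/n)$ (Theorem 4.3). A restart takes $n+1$ pivots when a similar quantity $\rho$ is below $1/(2n)$ (Theorem 3.4).

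Our aim is to find how far each statement can be improved. We prove that the worst error of $A$ has exact order $Kn\epsilon/\lambda$, and that the worst scaled radius of convergence has exact order $\lambda/n$. For a single restart we obtain the following, where $C$ is an absolute constant.

| Hypothesis | Conclusion |
|---|---|
| $\rho<1/(2n)$ | there are $n+1$ pivots [9] |
| $\rho<3/n$ | there can be $2^{\lfloor (n-1)/2\rfloor}$ or more pivots |
| $\rho\le\lambda/(32n)$ | the piecewise linear equation can be solved exactly in polynomial time |
| $\rho\le C\lambda/n$ | solving it exactly is PPAD-hard |

We have not optimized the constants, and our upper bounds improve on [9] only when $n$ is extremely large. Their role is to show that the examples have exactly the right order.

For forward differences in the Euclidean norm, the corresponding error bound has the factor $\sqrt n$; see [1]. In the maximum norm the closest earlier work concerns the Banach space $c_0$. Wells [13] proved that $c_0$ has no bump function with a uniformly continuous derivative. Hájek [4] proved that such derivatives are compact, and that functions having them converge along the summing basis. The vertices of the simplex in [9] are an initial segment of this basis, and our estimate gives a sharp quantitative form of that convergence. We take from Wells the use of small steps in many coordinates at once, and from Hájek the plan of first treating disjointly supported perturbations.

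Smoothing a maximum of $d$ numbers is known to cost a factor of order $\log d$ [3], [10]. Our second logarithm arises because bisection identifies a vertex of the simplex from about $\log n$ coordinates.

Todd [12] showed that piecewise linear homotopy paths can be exponentially long, even for affine mappings. Fixed point problems are PPAD-hard in general [7], and already in the plane [6]. What is new here is how close to the hypothesis of [9] these difficulties begin.

Section 2 recalls the algorithm. Section 3 determines the error of $A$, and section 4 the radius of convergence. Sections 5 and 6 treat the number of pivots and the complexity of a restart.

## 2. The Accelerated Algorithm

Let $e^q$ be the $q$th unit vector, and put

$$s^0=0,\qquad s^q=e^1+\dots+e^q,\qquad w=\Big(\tfrac{2n-1}{2n},\tfrac{2n-3}{2n},\dots,\tfrac1{2n}\Big)^T .$$

Given $y\in R^n$ and $\epsilon>0$, let $v^q=y+\epsilon(s^q-w)$. The *simplicial Jacobian* $A(y,\epsilon)$ has columns $[\ell(v^q)-\ell(v^{q-1})]/\epsilon$, $q=1,\dots,n$.

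The asymptotic algorithm $AA_m$ of [9], for $m\ge1$, starts from $y^1$ and $\epsilon_1$. Its $i$th cycle is as follows.

**Step 1** Form $A_i=A(y^i,\epsilon_i)$.

**Step 2** From $z^0=y^i-\epsilon_iw$, compute $z^{j+1}=z^j-A_i^{-1}\ell(z^j)$ for $j=0,\dots,m$.

**Step 3** Put $x^{i+1}=z^m$, $y^{i+1}=z^{m+1}$ and $\epsilon_{i+1}=\theta_i\|y^{i+1}-x^{i+1}\|$, where $0<\theta_i\le1$. Stop if $\epsilon_{i+1}=0$.

In the full algorithm, $A_i$ and $z^1$ come from a *restart*. This follows a piecewise linear homotopy from a nonsingular affine mapping $r(x)=A(x-y)$ to the interpolant of $\ell$ on a grid of size $\epsilon$. By [9, Theorem 3.4] it takes $n+1$ pivots if

$$\rho=\|A^{-1}\ell(y)\|/\epsilon+\|A^{-1}\|\big(4\|A-\ell'(y)\|+8K\epsilon\big)<\frac1{2n}.$$

Replacing $\ell$ by $z\mapsto\epsilon^{-1}A^{-1}\ell(y+\epsilon(z-w))$ preserves the pivots and does not increase $\rho$. When discussing restarts we therefore take $y=w$, $\epsilon=1$ and $A=I$, so that

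$$r(x)=x-w,\qquad \rho=\|\ell(w)\|+4\|I-\ell'(w)\|+8K. \tag{2.1}$$

The restart then takes place in one layer, $R^n\times[1,2]$, of the scaled triangulation $J_3$ [11]. Vertices in $2Z^n\times\{2\}$ are labelled by $r$, and those in $Z^n\times\{1\}$ by $\ell$. Let $L$ be the piecewise linear extension of the labels. The algorithm follows the zeros of $L$ from $(w,2)$ to level 1, with one pivot per simplex. We use three facts from the definition of $J_3$.

- Every simplex of the layer has diameter at most 2.
- At level 1 the unit cube is divided into the $n!$ simplices with vertices $s_\pi^q=e^{\pi(1)}+\dots+e^{\pi(q)}$, $0\le q\le n$, where $\pi$ is a permutation. The other cubes are divided by reflection.
- The simplices over the open unit cube are indexed by $\pi$ and $k\in\{0,\dots,n\}$. Their vertices are $(2s_\pi^q,2)$ for $q\le k$ and $(s_\pi^q,1)$ for $q\ge k$.

Let $\chi(x,u)$ be the 0-1 vector whose $i$th coordinate is 1 when $x_i>u$. For $x\in(0,1)^n$ and $0\le t\le1$,

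$$(x,2-t)=\int_0^t(\chi(x,u),1)\,du+\frac12\int_t^1(2\chi(x,u),2)\,du+\frac{1-t}2\,(0,2).$$

This is a convex combination of the vertices of one simplex. Thus the simplices over the open cube correspond to the orderings of $x_1,\dots,x_n,t$. With $g=\ell-r$, it also gives

$$L(x,2-t)=x-w+\int_0^t g(\chi(x,u))\,du. \tag{2.2}$$

## 3. The Error of the Simplicial Jacobian

In this section we allow the more general condition

$$\|\ell'(x)-\ell'(x')\|\le\omega(\|x-x'\|), \tag{3.1}$$

where $\omega$ is continuous, concave and nondecreasing, with $\omega(0)=0$. This includes the Hölder case of [9]. Concavity gives $\omega(ct)\le c\,\omega(t)$ for $c\ge1$. The derivative of a real function is a row vector, so its norm is the sum of the absolute values of its entries.

**Lemma 3.1** Let $f:R^n\to R$ satisfy (3.1), with $\|f'\|\le G$ on the closed unit ball about $x$. Let $u^1,\dots,u^J$ have disjoint supports and norm at most 1. Then for each integer $k\ge1$,

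$$\sum_{j=1}^J|f(x+u^j)-f(x)|\le3J\,\omega(1/k)+2^kG .$$

**Proof** Let $\zeta_1,\dots,\zeta_J$ be independent, each the average of $k$ independent uniform signs. Put $Z=\sum_j\zeta_ju^j$ and $Z_j=Z-\zeta_ju^j$.

Since the supports are disjoint, $Z_j$ is a sum of $k$ independent vectors of mean zero and norm at most $1/k$. Add these one at a time, using $|f(a+h)-f(a)-f'(a)h|\le\|h\|\,\omega(\|h\|)$. The linear terms have mean zero, so $|Ef(a+Z_j)-f(a)|\le\omega(1/k)$ for every $a$. Taking $a=x$ and $a=x+u^j$, we get

$$|f(x+u^j)-f(x)|\le2\omega(1/k)+\int_0^1E\,|f'(x+Z_j+tu^j)u^j|\,dt .$$

Each $t\in[0,1]$ is within $1/k$ of a value that $\zeta_j$ takes with probability at least $2^{-k}$. As $\zeta_j$ is independent of $Z_j$, the integrand is at most

$$\omega(1/k)+2^kE\,|f'(x+Z)u^j| .$$

Now sum over $j$, noting that $\sum_j|f'(x+Z)u^j|\le\|f'(x+Z)\|\le G$. ∎

The lemma does not apply directly to the columns of $A$, since each is a difference taken at its own base point. We overcome this by comparing vertices at about $\log n$ different separations.

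**Theorem 3.2** Under (3.1), for every $x\in v^0+\epsilon[0,1]^n$,

$$\|A(y,\epsilon)-\ell'(x)\|\le120\,n\,\omega(\epsilon/\lambda).$$

**Proof** Fix a component $\ell_i$ and let $f(z)=\epsilon^{-1}\ell_i(v^0+\epsilon z)-\ell_i'(x)z$. Set $s^q=0$ for $q<0$ and $s^q=s^n$ for $q>n$, and write $f_q=f(s^q)$. The $i$th absolute row sum of $A-\ell'(x)$ is

$$V=\sum_a|f_{a+1}-f_a| ,$$

where $a$ runs over the integers.

The derivative of $f$ has modulus $t\mapsto\omega(\epsilon t)$ and vanishes at a point of the unit cube. So $\|f'\|\le G=\omega(2\epsilon)$ on the unit ball about each $s^q$. Let $J=\lfloor\log n\rfloor\ge2$, and let $k\ge1$ be the largest integer with $k2^k\le J$. Since $G\le2k\,\omega(\epsilon/k)$, the bound of Lemma 3.1 at any $s^q$ is at most

$$M=5J\,\omega(\epsilon/k).$$

Let $0\le D_0,\dots,D_J\le n$ be integers with $D_j\ge2D_{j-1}$. For $1\le j\le J$, we pass from $s^a$ to $s^c$, where $c=a+D_j$, through the point

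$$p(a,j)=s^a+\big(s^{a+D_j}-s^{a+D_{j-1}}\big)=s^c-\big(s^{c-D_j+D_{j-1}}-s^{c-D_j}\big).$$

For fixed $a$, the $J$ vectors $p(a,j)-s^a$ are supported in the disjoint intervals $(a+D_{j-1},\,a+D_j]$. All of them vanish unless $-n<a<n$.

For fixed $c$, the $J$ vectors $p(c-D_j,j)-s^c$ are supported in the disjoint intervals $(c-D_j,\,c-D_{j-1}]$, because $D_j\ge2D_{j-1}$. All of them vanish unless $0<c<2n$.

Applying Lemma 3.1 at each such $s^a$ and each such $s^c$ gives

$$\sum_{j=1}^J\sum_a|f_{a+D_j}-f_a|\le4nM. \tag{3.2}$$

Both $D_j=2^j$ and $D_j=2^j-1$ are admissible. Moreover,

$$|f_{a+1}-f_a|\le|f_{a+2^j}-f_a|+|f_{(a+1)+(2^j-1)}-f_{a+1}| .$$

Summing over $a$ and $j$ and using (3.2) twice, we obtain $JV\le8nM$. Hence $V\le40n\,\omega(\epsilon/k)$.

Finally, $2^{3k}\ge(k+1)2^{k+1}\ge J+1>\log n$. Thus $k>\lambda/3$ and $\omega(\epsilon/k)\le3\,\omega(\epsilon/\lambda)$. ∎

Permutations and reflections of coordinates are isometries, so the theorem holds for every simplex of the grid. We next construct functions that attain its order.

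**Lemma 3.3** There is an absolute constant $B_0$ with the following property. Let finitely many points $a^q\in\{0,1\}^n$ be given, with numbers $c_q\in[-1,1]$ and nonempty index sets $I_q$ of size at most $d$, where $d\ge2$. Suppose that for $q\ne q'$ the points $a^q$ and $a^{q'}$ differ in some coordinate in $I_q\cap I_{q'}$. Then there is a $C^\infty$ function $\varphi:R^n\to[-1,1]$ such that

(a) $\varphi=c_q$ near each point that agrees with $a^q$ on $I_q$;

(b) $\varphi=0$ outside the union of the sets $U_q=\{x:|x_i-a_i^q|\le1/10\text{ for all }i\in I_q\}$;

(c) $\|\varphi'\|\le B_0$, and $\varphi'$ has Lipschitz constant $B_0\log d$.

**Proof** Let $p$ be the least even integer with $p\ge\log d$, so that $p\le3\log d$ and $d^{1/p}\le2$. Fix a $C^\infty$ function $\psi:R\to[0,1]$ equal to 1 on $(-\infty,1/20]$ and to 0 on $[1/10,\infty)$. Put

$$N_q(x)=\Big(\sum_{i\in I_q}(x_i-a_i^q)^p\Big)^{1/p},\qquad\varphi=\sum_qc_q\,\psi(N_q).$$

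The $q$th term is smooth and supported in $U_q$. The closed sets $U_q$ are pairwise disjoint by hypothesis. This gives (a) and (b), and it suffices to check (c) for one term.

Let $|h|_p\le2\|h\|$ be the $p$-norm of the coordinates of $h$ in $I_q$. Where $N_q>0$, differentiation and Hölder's inequality give

$$|N_q'h|\le|h|_p,\qquad0\le N_q''(h,h)\le(p-1)|h|_p^2/N_q .$$

By the Cauchy–Schwarz inequality, $|N_q''(h,h')|\le80p\|h\|\|h'\|$ wherever $N_q\ge1/20$. The chain rule now gives (c). ∎

Let $\sigma\in R^n$ have coordinates $\sigma_i=(-1)^i$. Then $\sigma^Tw=-1/2$, and

$$(-1)^q=1+2\sigma^Ts^q=2\sigma^T(s^q-w),\qquad0\le q\le n. \tag{3.3}$$

**Lemma 3.4** There are an absolute constant $B\ge1$ and $C^\infty$ functions $\varphi_n:R^n\to[-1,1]$ such that

(a) $\varphi_n=(-1)^q$ near $s^q$, for $0\le q\le n$;

(b) $\|\varphi_n'\|\le B$, and $\varphi_n'$ has Lipschitz constant $B\lambda_n$;

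(c) $\varphi_n$ vanishes near the line $\{w+t\sigma:t\in R\}$ and at the points $s^q\pm\sigma$;

(d) the values of $\varphi_n$ on $Z^n$ lie in $\{0,\pm1\}$ and are computable in polynomial time.

**Proof** The $i$th coordinate of $s^q$ tells whether $q\ge i$. Bisection, beginning with $i_0=\lceil n/2\rceil$, therefore determines $q$ from at most $\lceil\log(n+1)\rceil$ coordinates. Let $I_q$ consist of the indices examined, together with 1, 2 and 3.

Two searches first separate at an index that both examine. So Lemma 3.3 applies with $a^q=s^q$, $c_q=(-1)^q$ and $d=4\log n$. Since $\log d\le3\lambda$, we obtain (a) and (b). An integer point of $U_q$ agrees with $s^q$ on $I_q$, which gives (d).

Suppose $x=w+t\sigma$ lies in $U_q$. Two adjacent coordinates among the first three of $s^q$ are equal. Hence $2|t|-1/n\le1/5$. As $|w_{i_0}-\frac12|\le\frac1{2n}$, we get $|x_{i_0}-\frac12|\le\frac1{10}+\frac1n<\frac25$. This is impossible, because $i_0\in I_q$. Thus the line misses all the closed sets $U_q$.

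At $x=s^q\pm\sigma$, the number $x_1-x_2$ is at distance at least 1 from $\{0,1\}$, so these points also lie outside all of those sets. ∎

**Theorem 3.5** For every $\omega$, $y$ and $\epsilon$ there is a $C^\infty$ mapping satisfying (3.1), with $\ell(y)=0$ and $\ell'(y)=I$, such that

$$\|A(y,\epsilon)-\ell'(y)\|=n\,\omega(\epsilon/\lambda)/B .$$

Its affine interpolant on $v^0,\dots,v^n$ also vanishes at $y$.

**Proof** Let $a=\omega(\epsilon/\lambda)/(2B)$ and

$$\ell(x)=x-y+a\epsilon\,\varphi_n\big((x-v^0)/\epsilon\big)\,e^1 .$$

At points a distance $t$ apart, the derivatives differ by at most $2aB\min\{1,\lambda t/\epsilon\}\le\omega(t)$. Lemma 3.4(c) gives $\ell(y)=0$ and $\ell'(y)=I$. By (3.3) the interpolant is $(I+2a\,e^1\sigma^T)(x-y)$, so the error is $2an$. ∎

**Other simplices.** For the forward difference matrix at $y$, with columns $[\ell(y+\epsilon e^q)-\ell(y)]/\epsilon$, the worst error has order $n\,\omega(\epsilon/\log n)$. Indeed, one application of Lemma 3.1, with $J=n$ and $k$ maximal subject to $k2^k\le n$, gives the upper bound $15n\,\omega(\epsilon/\log n)$.

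For the lower bound, take any 0-1 points $a^0=0,a^1,\dots,a^n$ such that the last nonzero coordinate of $a^q$ is the $q$th. Put $c_0=0$, and choose $c_q=\pm1$ successively so that the $q$th slope of the affine interpolant has absolute value at least 1. Apply Lemma 3.3 with every $I_q=\{1,\dots,n\}$ and scale as in Theorem 3.5. The error at $a^0$ is at least $n\,\omega(\epsilon/\log n)/(2B_0)$.

Every triangulation of the cube with 0-1 vertices contains such a simplex, obtained by extending a simplex successively through the faces $[0,1]^q\times\{0\}$. So no such triangulation can reduce the worst error below this order.

**Hájek's theorem.** Let $f$ be a real function on $c_0$ with $f'(0)=0$ and $K$-Lipschitz derivative. Suppose $q_0<\dots<q_n$ and $|f(s^{q_j})-f(s^{q_{j-1}})|\ge\alpha>0$ for all $j$. Apply Theorem 3.2 to the function $z\mapsto f\big(s^{q_0}+\sum_jz_j(s^{q_j}-s^{q_{j-1}})\big)$, whose derivative at $0$ has norm at most $K$. This gives $n\alpha\le K+120nK/\lambda_n$, and hence

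$$n\le2^{2^{121K/\alpha}} .$$

The functions $\varphi_n$ show that this bound on the number of jumps is sharp apart from the constant 121.

## 4. Radius of Convergence of $AA_m$

From now on $\ell'$ has Lipschitz constant $K$. Let $x^*$ be a zero of $\ell$ with $\ell'(x^*)$ nonsingular, and put

$$\mu=\|\ell'(x^*)^{-1}\|,\qquad\eta_i=\|y^i-x^*\|+\epsilon_i .$$

For parameters $\theta_i\le1$, Theorem 4.3 of [9] requires $K\mu\eta_1<1/(6n+15/2)$. Its argument, combined with Theorem 3.2, gives the following.

**Theorem 4.1** If $K\mu\eta_1\le\lambda/(960n)$, then $AA_m$ is well defined, and either it stops at $x^*$ or $x^i\to x^*$ with Q-order at least $m+1$. In the latter case, if $\theta_i=O(\epsilon_i|\log\epsilon_i|)$, then $y^i\to x^*$ with R-order at least $m+2$.

**Proof** Let $h_i=120nK\mu\eta_i/\lambda$ and suppose $h_i\le1/8$, as holds for $i=1$. Theorem 3.2 and the Lipschitz condition give $\mu\|A_i-\ell'(x^*)\|\le h_i$. Thus $A_i$ is nonsingular and $\|A_i^{-1}\|\le8\mu/7$. If $\|z-x^*\|\le\eta_i$, then

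$$\|z-A_i^{-1}\ell(z)-x^*\|\le\tfrac87\big(h_i+\tfrac12K\mu\eta_i\big)\|z-x^*\|\le2h_i\|z-x^*\| .$$

This applies to $z^0,\dots,z^m$ in turn. In particular the algorithm can stop only at $x^*$. With $\gamma_i=\|x^i-x^*\|$, we obtain

$$\gamma_{i+1}\le(2h_i)^m\eta_i,\qquad\eta_{i+1}\le\big(2h_i+\theta_i(1+2h_i)\big)\gamma_{i+1}\le\tfrac32\gamma_{i+1}\le\tfrac38\eta_i .$$

So $h_{i+1}\le1/8$, and by induction $\eta_i\to0$. The same inequalities give $\gamma_{i+1}=O(\gamma_i^{m+1})$. Under the condition on $\theta_i$ they give $\eta_{i+1}=O(\eta_i^{m+2}|\log\eta_i|)$, which implies the stated R-order. ∎

A constant factor beyond this radius, the algorithm can cycle.

**Theorem 4.2** There are a $C^\infty$ mapping with $\|\ell'-I\|\le B/(2n)$ everywhere and a start with $K\mu\eta_1\le B\lambda/n$ for which the following holds. For every $m\ge1$, the algorithm $AA_m$ with $\theta_i=1$ is well defined and has $\epsilon_i=1$ and $\|y^i-x^*\|=1/2$ for all $i$.

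**Proof** Put $x^*=w-\sigma/2$ and

$$\ell(x)=x-x^*-\frac1{4n}\big[\varphi_n(x)+\varphi_n(x+\sigma)\big]\sigma .$$

Lemma 3.4(b) gives the bound on $\ell'-I$ and allows $K=B\lambda/(2n)$. By Lemma 3.4(c), $\ell(x)=x-x^*$ near the line $\{w+t\sigma\}$, so $\mu=1$. Start with $y^1=w$ and $\epsilon_1=1$, so that $\eta_1=3/2$.

Suppose a cycle begins with $\epsilon=1$ and with $y$ equal to one of $x^*\pm\sigma/2$. The vertices $v^q$ are then the points $s^q$ or the points $s^q-\sigma$. In either case the bracket at $v^q$ equals $(-1)^q=2\sigma^T(v^q-y)$. Hence

$$\ell(v^q)=y-x^*+A(v^q-y),\qquad A=I-\frac{\sigma\sigma^T}{2n}.$$

The matrix $A$ is nonsingular and $A\sigma=\sigma/2$. It follows that $z^1=2x^*-y$, and then that $z^{j+1}=2x^*-z^j$ for $j\ge1$. So $z^m$ and $z^{m+1}$ are the two points $x^*\pm\sigma/2$, and the next cycle begins in the same way. ∎

## 5. The Number of Pivots in a Restart

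We use the normalization (2.1). Let $\delta$ be the largest value of $\|g\|=\|\ell-r\|$ on $\{0,1\}^n$. Taylor's formula gives $\delta\le\rho$.

By (2.2), a zero of $L$ over the open cube has $\|x-w\|\le\delta$. If $\delta<1/(2n)$, the path stays over the open cube and the coordinates of $x$ keep their order. Only $n+1$ simplices are then met; this is the argument of [9].

The conclusion fails badly just above $\delta=1/(2n-1)$. The example uses repeated folding, in the tradition of Klee and Minty [5].

**Theorem 5.1** For each $\gamma>0$ there is a mapping $\ell$ of degree at most two with

$$K\le\gamma,\qquad\delta\le\frac1{2n-1}+\gamma,\qquad\rho<\frac3n,$$

for which the restart takes at least $2^{\lfloor(n-1)/2\rfloor}$ pivots.

**Proof** Let $k=\lfloor(n-1)/2\rfloor$ and $0<\kappa\le1/(4n^2)$. For $1\le j\le k$ put $d_j(x)=x_{2j}-x_{2j+1}$ and $a_j=(1/n+\kappa^j)/w_1$. Define $\ell=r+g$ by

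$$g(x)=\tfrac12\sum_{j=1}^kh_j(x)\,(e^{2j}-e^{2j+1}),$$

$$h_1(x)=a_1x_1-4n\kappa(1-x_1),\qquad h_j(x)=a_jx_1-2\kappa\,d_{j-1}(x)^2\quad(j\ge2).$$

As $\kappa\to0$, the coefficients of $g$ tend to those of $\frac{x_1}{2n-1}\sum_j(e^{2j}-e^{2j+1})$. Hence

$$K\to0,\qquad\delta\to\frac1{2n-1},\qquad\rho\to\frac1{2n}+\frac4{2n-1}<\frac3n .$$

The three bounds therefore hold for small $\kappa$.

Fix $t\in[0,1]$ and set the right side of (2.2) to zero. The equations say that the unpaired coordinates, including $x_1$, and the sums $x_{2j}+x_{2j+1}$ have the same values as at $w$, and that

$$d_j(x)=\frac1n-\int_0^th_j(\chi(x,u))\,du. \tag{5.1}$$

The right side of (5.1) depends only on $t$, $x_1$ and the preceding pair. So there is exactly one solution $x(t)$, and it is continuous in $t$.

The integral in (5.1) is $a_j\min\{t,w_1\}$ less a quantity between $0$ and $4n\kappa t$. It therefore lies in $[0,2/n]$. Thus $|d_j|\le1/n$, and the $j$th pair stays in $[w_{2j+1},w_{2j}]$. In particular $x(t)$ stays in the open cube. The arc $\{(x(t),2-t)\}$ is consequently a whole component of the zero set of $L$, and the algorithm must traverse all of it.

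Now let $t\ge w_1$. Every paired coordinate is less than $t$, so $\int_0^td_{j-1}(\chi(x,u))^2du=|d_{j-1}(x)|$. Writing $\tau_j=d_j(x(t))/\kappa^j$, we find that (5.1) becomes

$$\tau_1=4n(t-w_1)-1,\qquad\tau_j=2|\tau_{j-1}|-1\quad(j\ge2).$$

As $t$ runs over $(w_1,1)$, $\tau_1$ runs over $(-1,1)$. The map $\tau\mapsto2|\tau|-1$ takes each of $(-1,0)$ and $(0,1)$ onto $(-1,1)$. Hence $(d_1,\dots,d_k)$ assumes all $2^k$ strict sign patterns. These give $2^k$ different strict orderings of $x_1,\dots,x_n,t$, so the arc meets the interiors of $2^k$ simplices. ∎

The theorem concerns one restart. It does not conflict with [9, Theorem 3.6], which concerns all sufficiently late restarts for a fixed mapping.

## 6. The Complexity of a Restart

One may try to reach the end of the path without following it. Let $P(x)=L(x,1)$ be the piecewise linear interpolant of $\ell$, and let $\Omega=\{x:\|x-w\|\le1\}$.

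Suppose $\rho<1$. The vertices of a simplex containing a point over $\Omega$ project to within distance 4 of $w$, where $\|g\|\le\rho$. So every zero of $L$ over $\Omega$ has $\|x-w\|\le\rho$, and the restart ends at a zero of $P$ in $\Omega$.

The *restart problem* asks for such a zero, as an exact rational vector. The input is a Boolean circuit that computes the rational vectors $\ell(v)$ for $v\in\{-1,0,1,2\}^n$. We are promised that these are the values of a mapping satisfying a stated bound on $\rho$. It is equivalent to ask for a simplex containing such a zero, since a zero can then be found by linear programming.

**Theorem 6.1** If $\rho\le\lambda/(32n)$, then $P$ has exactly one zero in $\Omega$, and the restart problem can be solved in polynomial time.

**Proof** Let $A$ be the derivative of $P$ on a simplex containing a point of $\Omega$. By Theorem 3.2 at that point,

$$\|A-I\|\le120nK/\lambda+K+\|\ell'(w)-I\|\le16n\rho/\lambda\le\tfrac12 .$$

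Thus $T(x)=x-P(x)$ has Lipschitz constant $1/2$ on $\Omega$. Also $\|T(w)-w\|\le\|\ell(w)\|+K/2\le1/2$. So $T$ maps $\Omega$ into itself and has a unique fixed point $\bar x$.

The point $\bar x$ solves a nonsingular linear system formed from $n+1$ labels. Its denominators are therefore at most $2^b$, for a bound $b$ polynomial in the input size. After $2b+2$ iterations of $T$ from $w$, continued fractions recover $\bar x$ exactly. Each iteration uses a sort and $n+1$ labels, and adds only polynomially many bits to a common denominator. ∎

For the converse we use a theorem of Mehta [6, Theorem 14]: *it is PPAD-hard to find an exact fixed point of a mapping $F:[0,1]^2\to[0,1]^2$ given by a circuit built from rational constants, sums, maxima and multiplications by rational constants.*

Such a circuit can be copied into pairs of coordinates as in section 5, but its output is then exponentially small. The function $\varphi_n$ lets us cancel the identity part of $P$ in two directions, so that this small output decides where the zeros are.

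**Theorem 6.2** The restart problem is PPAD-hard under the promise $\rho\le62B\lambda/n$, even when $\ell$ is $C^\infty$.

**Proof** Rescale the given $F$ to the square $[-1,1]^2$, and precede it by the projection onto that square. This gives $F:R^2\to[-1,1]^2$ with corresponding fixed points. Since $\max\{a,b\}=(a+b+|a-b|)/2$, we can write a computation with inputs $z_1,z_2$ and lines

$$z_j=c_j+\sum_{i<j}\big(a_{ji}z_i+b_{ji}|z_i|\big),\qquad3\le j\le J,$$

whose last two lines are $z_{J-2+\nu}=F_\nu(z_1,z_2)-z_\nu$ for $\nu=1,2$. Let the integer $R\ge1$ bound the absolute values of the coefficients. Let $M$ be the least even integer with $M\ge\max\{J,6\}$, and put $n=8M$ and $\kappa=1/(4n^2R)$.

*The mapping.* Among the indices $n/4<i\le3n/4$, choose two blocks of $M$ consecutive indices and $J$ pairs $(i_j,i_j+1)$, all disjoint. Put $d_j(x)=x_{i_j}-x_{i_j+1}$. For $\nu=1,2$ use the following notation.

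- $x^{(\nu)}\in R^M$ is the part of $x$ in block $\nu$.
- $\sigma^\nu\in R^n$ equals $(-1,1,\dots,-1,1)$ on block $\nu$ and is zero elsewhere.
- $\xi_\nu(x)$ is $2n$ times the second coordinate of $x^{(\nu)}-w^{(\nu)}$.

Define

$$\Phi_\nu(x)=1+8\big(\varphi_M(x^{(\nu)})-1\big),\qquad H_\nu=\kappa^\nu\xi_\nu\qquad(\nu=1,2),$$

$$H_j=\kappa^jc_j+\sum_{i<j}\kappa^{j-i}\big(a_{ji}d_i+b_{ji}d_i^2\big)\qquad(3\le j\le J),$$

and

$$\ell(x)=x-w-\frac1{2n}\sum_{\nu=1}^2\big(\Phi_\nu(x)+d_{J-2+\nu}(x)\big)\sigma^\nu-\frac12\sum_{j=1}^J\Big(H_j(x)-\frac1n\Big)(e^{i_j}-e^{i_j+1}).$$

By Lemma 3.4(d), a circuit for the labels can be built in polynomial time.

*The promise.* By the choice of $\kappa$, each $|H_j|$ is at most $1/n$ on $[-1,2]^n$. The same bound holds for $\|H_j'(w)\|$ and for the Lipschitz constant of $H_j'$. On this box $|\Phi_\nu|\le15$ and $|d_j|\le3$, so $\|g\|\le10/n$ there. With Lemma 3.4(b),

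$$\|\ell(w)\|\le\frac{10}n,\qquad\|\ell'(w)-I\|\le\frac{4B+1}n,\qquad K\le\frac{4B\lambda_n}n .$$

Hence $\rho\le62B\lambda_n/n$.

*The zeros.* Let $x\in\Omega$ be a zero of $P$. Its unused coordinates equal those of $w$. The others differ from those of $w$ by at most $10/n<1/4$, so $x$ lies in the open unit cube.

There the interpolant of a function $f$ is $\hat f(x)=\int_0^1f(\chi(x,u))\,du$. Interpolation preserves affine functions and turns $d_i^2$ into $|d_i|$.

The equations for the $j$th pair give $d_j(x)=\hat H_j(x)$. By induction $d_j(x)=\kappa^jz_j$, where the $z_j$ are computed from the input $\xi=(\xi_1(x),\xi_2(x))$. The equations for block $\nu$ show that $x-w$ equals $\xi_\nu\sigma^\nu/(2n)$ on that block, and that

$$\xi_\nu=\hat\Phi_\nu(x)+\kappa^{J-2+\nu}\big(F_\nu(\xi)-\xi_\nu\big). \tag{6.1}$$

Suppose $|\xi_\nu|>1$. The coordinates of $x^{(\nu)}$ lie in an interval of length $(M-1+|\xi_\nu|)/n$. For $u$ outside this interval, $\chi(x^{(\nu)},u)$ is $s^0$ or $s^M$, and $\varphi_M=1$ at both because $M$ is even. Since $|\varphi_M|\le1$ and $n=8M$,

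$$1\ge\hat\Phi_\nu(x)\ge1-\frac{2(M-1+|\xi_\nu|)}M\ge-|\xi_\nu| .$$

So $|\hat\Phi_\nu(x)|\le|\xi_\nu|$, while $F_\nu(\xi)-\xi_\nu$ is nonzero and has sign opposite to $\xi_\nu$. This contradicts (6.1).

Therefore $|\xi_\nu|\le1$. Successive coordinates of $x^{(\nu)}$ then decrease by $(1\pm\xi_\nu)/n\ge0$, so each $\chi(x^{(\nu)},u)$ is one of the points $s^q$ of $R^M$. By (3.3),

$$\hat\varphi_M(x^{(\nu)})=1+2(\sigma^\nu)^Tx=1+\frac Mn(\xi_\nu-1).$$

Hence $\hat\Phi_\nu(x)=\xi_\nu$, and (6.1) gives $F_\nu(\xi)=\xi_\nu$ for $\nu=1,2$. Every solution of the restart problem thus yields a fixed point of $F$. ∎

For large $n$, the mapping $x-\ell(x)$ in this construction is a contraction of $\Omega$ into itself, so the zero of $\ell$ there is found by simple iteration. The difficulty is created entirely by interpolation on the grid.
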